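\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal G}

\title{\bf Optimal Rates of Distributed Time Synchronization under Bounded Beta-Type Delays and Measurement Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study time synchronization by Poisson broadcasts over a directed network with a spanning tree, subject to packet losses, bounded random delays and bounded measurement noise. For this model, Stankovi\'c, Stankovi\'c and Johansson obtained consensus of the corrected drifts at every rate $t^{-s}$ with $s<3/2$. We give an algorithm that attains $t^{-3/2}$ for all bounded noise laws. Suppose, in addition, that each noise source is either absent or has a beta-type density with the same exponent at both ends of its support. Then the same algorithm, knowing neither the graph nor the laws, attains
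\[
t^{-1-1/W},\qquad t^{-3/2}(\log t)^{-1/2}\qquad\text{or}\qquad t^{-3/2},
\]
according as an explicit network index $W$ lies in $(0,2)$, equals $2$ or exceeds $2$. A local minimax bound shows that no algorithm improves these rates by more than a constant factor. The index accounts for the order in which a node registers unrelated packets: on some three-node networks, every estimator based on the time stamps alone is slower by a power of $t$. The algorithm needs node identifiers, memory linear in $t$, and on average $O(\log^2t)$ records per packet.
\end{abstract}

\section{Introduction}

Sensor networks and other networked systems rely on a shared time scale, which has to be built from imperfect clocks and unreliable messages. The critical quantity is the disagreement between the \emph{corrected drifts}, because it is multiplied by the elapsed time $t$. Stankovi\'c, Stankovi\'c and Johansson \cite{ssj} treated \emph{random delays}, \emph{measurement noise} and \emph{dropouts} together, on directed graphs. By their Theorems~1 and~2, a stochastic approximation recursion can be tuned so that the disagreement is $o(t^{-s})$, in the mean square sense and with probability one (w.p.1), for any $s<3/2$. (Their iteration number is asymptotically proportional to $t$.) The best possible rate was not determined.

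Much of the related work estimates relative drifts link by link. Least squares is used in \cite{tian}, the boundedness of the noise is exploited in \cite{he}, and maximum likelihood for truncated exponential delays is used in \cite{wang}. For two-way exchanges with Gaussian delays, belief propagation approaches the Cram\'er--Rao bound \cite{duwu}. Minimax estimators for a single link with known delay laws are given in \cite{kb}. A single link is a regression problem, and it is classical that a sharp edge of the noise density accelerates estimation \cite{ih,smith,wood}. Adaptation to unknown noise laws in location and regression models is studied in \cite{cv,cs,wg}.

In this paper we determine the \emph{optimal rate for the network}, up to constants, in the model of \cite{ssj} with noise laws of beta type (assumption (A3) below). The answer is not given by the rates of the individual links. A node with a poor clock still knows exactly which of two packets came first, and near-coincidences at such a node compare the clocks of other nodes. We introduce an index that measures this information, and construct an algorithm which attains the corresponding rate (Theorem~\ref{th2}). The same algorithm attains $t^{-3/2}$ for all bounded laws (Theorem~\ref{th1}).

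We also prove a matching \emph{lower bound} for all algorithms, whatever their packets contain (Theorem~\ref{th3}). We are not aware of an earlier bound of this scope for the model, or of an earlier proof that the order of events changes the exponent. An offset correction then makes the differences between corrected clocks converge to explicit constants.

Several ingredients are borrowed. Comparing two receivers of one broadcast is due to \cite{rbs}. Chains of timing constraints between events appear, in a worst-case setting, in \cite{psr}, and lower envelopes of time stamps in \cite{moon}. Our slope estimates are versions of the resistant line \cite{jv}, and averaging over dyadic scales to gain a logarithm is also used in \cite{wg}. Intervals from median-unbiased replicates follow \cite{hulc}, and their combination over confidence levels follows \cite{dllo}. The lower bound adapts the two-sided deformation argument of statistical mechanics \cite{pfister,richt}.

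\section{Synchronization Algorithms}

\subsection{Time and Network Models}

The network is a directed graph $\G$ without loops, whose $n\ge2$ nodes have distinct identifiers. Let $\mathcal N_j^+$ be the set of out-neighbors of $j$. Let $\G_v$ be the subgraph induced by $v$ and all nodes from which $v$ is reachable. A \emph{center} of a graph is a node from which all its nodes are reachable.

A reading of clock $i$ at absolute time $t$ gives
\[
\tau_i(t)=\alpha_it+\beta_i+\xi_i,\qquad \alpha_i>0,
\]
where $\xi_i$ is measurement noise. Node $i$ maintains correction parameters $\hat a_i,\hat b_i$. Its \emph{corrected drift} is $\hat g_i=\hat a_i\alpha_i$ and its \emph{corrected offset} is $\hat f_i=\hat a_i\beta_i+\hat b_i$.

Node $j$ broadcasts at the \emph{ticks} of a Poisson process of rate $\mu_j>0$ on $(0,\infty)$. Each $i\in\mathcal N_j^+$ hears a broadcast with probability $p_{ij}>0$, after a delay $\bar\delta^{j,i}+\eta^{j,i}\ge0$. Here $\bar\delta^{j,i}$ is constant and $\eta^{j,i}$ is random \emph{jitter}.

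An \emph{event} at a node is one of its ticks or one of its receptions; we say that the node \emph{registers} the corresponding broadcast. The clock is read once at each event. By an \emph{algorithm} we mean any rule, possibly randomized, by which a node computes its packets and its correction parameters from the ordered list of its past events, with their readings and the received packets. The recursions of \cite{ssj} are of this kind.

\subsection{Drift Correction Algorithm}

\paragraph{Records.} At each event a node creates a \emph{record}. It contains the node's identifier, the serial number of the event, the identity of the broadcast, and the reading. A record that a node first obtains when it has ticked $k$ times is included in its next $\lceil\log^2(k+2)\rceil$ broadcasts. In this way node $v$ learns $\G_v$ and the events in it. Everything below is computed by $v$ from the records it holds.

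\paragraph{Chains.} A \emph{chain} is a sequence of nodes of $\G_v$,
\[
\gamma=(u_0,j_1,u_1,\dots,j_m,u_m),\qquad m\ge1,\quad u_0\ne u_m,
\]
in which $u_{l-1}$ and $u_l$ are distinct elements of $\{j_l\}\cup\mathcal N_{j_l}^+$. It serves to estimate $\theta=\alpha_{u_m}/\alpha_{u_0}$. The algorithm uses the chains with $m\le3$ and distinct senders $j_l$.

Let $T_u$ be the largest power of $2$ not exceeding one eighth of the largest known reading of node $u$, and put $T=T_{u_0}$. A \emph{realization} of $\gamma$ is a tuple of broadcasts $P_1,\dots,P_m$, sent by $j_1,\dots,j_m$, such that:
\begin{itemize}
\item $P_l$ is registered at both $u_{l-1}$ and $u_l$;
\item for $l<m$, node $u_l$ registers $P_l$ before $P_{l+1}$, and its two readings differ by at most $\sqrt T$.
\end{itemize}
A realization gives a point $(X,Y)$, where $X$ is the reading of $P_1$ at $u_0$ and $Y$ is the reading of $P_m$ at $u_m$.

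\paragraph{Block estimates.} We use three statistics of a nonempty list $(R_i)$: the \emph{mean}, the \emph{minimum}, and the \emph{multilevel statistic}
\begin{equation}\label{multi}
\frac1J\sum_{k=1}^JH_k,\qquad\text{where }\sum_i(H_k-R_i)_+=2^k,\quad J=\lceil\tfrac14\log_2T\rceil .
\end{equation}
Each is nondecreasing in every entry and commutes with adding a constant to all entries. A \emph{candidate} is one of the chains used, together with one of these statistics.

The \emph{levels} are the numbers $K=4,8,16,\dots$ not exceeding $T^{1/4}$. For a level $K$ put $L=T/(2K)$. For $0\le k<K$, the $k$-th \emph{early block} consists of the points with $X-T\in[2kL,(2k+1)L)$. The $k$-th \emph{late block} consists of those with $X-3T$ in the same interval.

Let $D_k(\vartheta)$ be the statistic of the residuals $Y-\vartheta X$ in the late block, minus that in the early block. Let $\Theta_k$ be the zero of $D_k$. Let $I_K$ be the closed interval from the $(K/4)$-th smallest to the $(K/4)$-th largest of the $\Theta_k$.

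\medskip\noindent\textbf{Algorithm 1} (executed by node $v$ at each of its events).
\begin{enumerate}
\item Let $\lambda$ be the center of $\G_v$ with the smallest identifier.
\item For each candidate, project the midpoint of $I_4$ successively onto $I_8,I_{16},\dots$, and call the result $\hat\theta$. Compute the error indicator
\begin{equation}\label{shat}
\hat s=\max_K\Big(e^{-\sqrt K}\min_{K'\ge K}|I_{K'}|\Big).
\end{equation}
\item Regard each candidate as an arc from $u_0$ to $u_m$. For each node $u$ of $\G_v$, choose a simple path of such arcs from $u$ to $\lambda$ that minimizes the largest $\hat s$. Let $\hat a^v_u$ be the product of the $\hat\theta$ along it, with $\hat a^v_\lambda=1$.
\item Let $\hat a_v$ be the projection of $\hat a^v_v$ onto $[1/\nu,\nu]$, where $\nu$ is one plus the number of ticks of $v$ so far.
\end{enumerate}
Initially $\hat a_v=1$ and $\hat b_v=0$. If some quantity is undefined, the old values are kept.

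\subsection{Offset Correction Algorithm}

Let $\pi_v$ be a shortest directed path from $\lambda$ to $v$, with ties broken by identifiers. For $(j,i)\in\pi_v$, consider the broadcasts of $j$ heard by $i$ whose reading at $j$ lies in $[T_j,2T_j)$. Let $\bar X_{ji}$ and $\bar Y_{ji}$ be their mean readings at $j$ and at $i$. Then $\hat b_v$ is the projection onto $[-\nu,\nu]$ of
\begin{equation}\label{offset}
\sum_{(j,i)\in\pi_v}\big(\hat a^v_j\bar X_{ji}-\hat a^v_i\bar Y_{ji}\big).
\end{equation}

\begin{remark}
A node needs no prior knowledge except its identifier. The scheme is, however, much heavier than the recursions of \cite{ssj}: memory is linear in $t$, and packets carry $O(\log^2t)$ records on average. Its purpose is to establish the optimal rate.
\end{remark}

\subsection{Global Model}

Mark each tick with its sender and with the dropouts, jitters and measurement noises of that broadcast. For the analysis, extend this marked Poisson process to a stationary process $\Pi$ on the whole line. A realization of a chain satisfies
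\begin{equation}\label{resid}
\frac{Y-\theta X}{\alpha_{u_m}}=\text{const}+\frac{\xi_{u_m}}{\alpha_{u_m}}-\frac{\xi_{u_0}}{\alpha_{u_0}}+\sum_{l=1}^m\big(\eta^{j_l,u_l}-\eta^{j_l,u_{l-1}}\big)+\sum_{l=1}^{m-1}\Delta_l .
\end{equation}
Here $\eta^{j,j}=0$, and $\Delta_l>0$ is the absolute time between the registrations of $P_l$ and $P_{l+1}$ at $u_l$. The measurement noise of the intermediate events does not appear.

We use the Mecke equation \cite[Theorem~4.4]{lp}. It states that the expected sum of a function $F(P_1,\dots,P_k;\Pi)\ge0$ over tuples of distinct points of $\Pi$ equals the integral of $E\,F(P_1,\dots,P_k;\Pi\cup\{P_1,\dots,P_k\})$ with respect to the $k$-fold product of the intensity measure.

\section{Convergence Analysis}

\subsection{Preliminaries}

We use the following assumptions.

\medskip
(A1) $\G$ has a center, that is, a spanning tree.

(A2) The tick processes, dropouts, jitters and measurement noises are all independent. Jitters and measurement noises are bounded and have zero mean. Their laws depend only on the arc and on the node, respectively.

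(A3) Each of these laws has an \emph{index} $a\ge0$. Index $0$ means that the variable is zero. Index $a>0$ means that it has a density
\[
f(x)=\big[(x_+-x)(x-x_-)\big]^{a-1}e^{\psi(x)},\qquad x_-<x<x_+,\quad \psi\in C^2[x_-,x_+].
\]

\begin{remark}
(A1) and (A2) correspond to the network and noise assumptions of \cite{ssj}. Uniform, truncated exponential and truncated Gaussian laws have index $1$. The arcsine law has index $1/2$, and the semicircle law has index $3/2$. Symmetry is not required, but the exponent must be the same at both ends.
\end{remark}

Under (A1), $\G_v$ and $\G$ have the same centers. Indeed, a center of $\G$ lies in $\G_v$ and reaches its nodes inside $\G_v$, while a center of $\G_v$ reaches a center of $\G$. Hence $\lambda$ does not depend on $v$.

Under (A3), let $r_u$ be the index of $\xi_u$ and $d_{ji}$ that of $\eta^{j,i}$, with $d_{jj}=0$. The \emph{weight} of a chain is
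\begin{equation}\label{weight}
w(\gamma)=r_{u_0}+r_{u_m}+\sum_{l=1}^m\big(d_{j_lu_{l-1}}+d_{j_lu_l}\big)+(m-1).
\end{equation}
Reversing a chain preserves its weight. For $v\ne\lambda$ define
\begin{equation}\label{W}
W_v=\min\ \max_{1\le k\le p}w(\gamma_k).
\end{equation}
The minimum is over all sequences of chains $\gamma_1,\dots,\gamma_p$ in $\G_v$ that lead from $v$ to $\lambda$, each starting where the previous one ends. Let $\widetilde W_v\ge W_v$ be the same minimum restricted to chains with $m=1$. Finally, put $\Omega_0=0$ and
\[
\Omega_w(t)=\begin{cases}t^{-1/w},&0<w<2,\\ (t\log t)^{-1/2},&w=2,\\ t^{-1/2},&w>2.\end{cases}
\]

Positive constants $c,C$ may change from line to line. They depend on the network and the laws, but not on $t$, $T$ or $K$. In the next two lemmas, $T$ is deterministic and sufficiently large, the blocks are formed from $\Pi$, and the statistic of an empty block is $0$. All proofs are in the Appendix.

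\begin{lemma}\label{lm1}
Let (A1) and (A2) hold. For every candidate and level, $D_0(\theta),\dots,D_{K-1}(\theta)$ are i.i.d.\ and symmetric. With probability at least $1-Ce^{-\sqrt T}$ no block is empty. In that case each $\Theta_k$ exists and is unique, $\Theta_k-\theta$ has the sign of $D_k(\theta)$, and $|\Theta_k-\theta|\le|D_k(\theta)|/T$.
\end{lemma}

\begin{lemma}\label{lm2}
Let (A1) and (A2) hold. Then $P\{|D_k(\theta)|>C\,\Omega(L)\}\le1/8$ in each of these cases:
\begin{itemize}
\item[(i)] $m=1$, the statistic is the mean, and $\Omega(L)=L^{-1/2}$;
\item[(ii)] (A3) holds, $w(\gamma)<2$, the statistic is the minimum, and $\Omega=\Omega_{w(\gamma)}$;
\item[(iii)] (A3) holds, $w(\gamma)=2$, the statistic is \eqref{multi}, and $\Omega=\Omega_2$.
\end{itemize}
\end{lemma}

\subsection{Convergence of Drift Correction Algorithm}

Put $e_v(t)=\sup_{t\le s\le2t}|\hat g_v(s)-\alpha_\lambda|$, and let $\|\cdot\|_q$ denote the $L^q$ norm.

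\begin{theorem}\label{th1}
Let (A1) and (A2) hold. For every node $v$, every $q\ge1$ and every $\epsilon>0$, Algorithm~1 satisfies
\[
\|e_v(t)\|_q=O(t^{-3/2}),\qquad e_v(t)=o(t^{-3/2}\log^\epsilon t)\quad\text{w.p.1}.
\]
\end{theorem}

\begin{theorem}\label{th2}
Let (A1)--(A3) hold and let $v\ne\lambda$. If $W_v>0$, then for every $q\ge1$ and $\epsilon>0$ Algorithm~1 satisfies
\[
\|e_v(t)\|_q=O\Big(\frac{\Omega_{W_v}(t)}t\Big),\qquad e_v(t)=o\Big(\frac{\Omega_{W_v}(t)}t\log^\epsilon t\Big)\quad\text{w.p.1}.
\]
If $W_v=0$, then w.p.1 $\hat g_v(t)=\alpha_\lambda$ for all large $t$.
\end{theorem}

\subsection{Optimality of the Convergence Rate}

For the lower bound we measure disagreement by a ratio, which excludes the trivial consensus $\hat a_i=0$. An undefined ratio counts as an error.

\begin{theorem}\label{th3}
Consider a network satisfying (A1)--(A3) and a node $v\ne\lambda$ with $W_v>0$. Put $\Omega=\Omega_{W_v}$. There is $c>0$ such that for every large $t$ one can find two perturbed networks with the following properties.
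\begin{itemize}
\item[(a)] They differ from the given network only in that the drifts and delays are multiplied by factors $1+O(\Omega(t)/t)$ and the offsets are changed by $O(\Omega(t))$.
\item[(b)] Every algorithm satisfies, on at least one of the three networks,
\[
P\Big\{\Big|\frac{\hat g_v(t)}{\hat g_\lambda(t)}-1\Big|\ge c\,\frac{\Omega(t)}t\Big\}\ge\frac14 .
\]
\end{itemize}
The same holds with $\widetilde W_v$ in place of $W_v$ for \emph{stamp-only estimators}. These compute $\hat a_v/\hat a_\lambda$ from the unordered collection of broadcasts sent in $\G_v$ before $t$, each given with its sender and all its readings in $\G_v$.
\end{theorem}

\begin{remark}
The algorithm in (b) may be designed for these three networks. The perturbations preserve all indices, and the constants in the proof of Theorem~\ref{th2} are uniform over them. Hence $\Omega_{W_v}(t)/t$ is the local minimax rate of node $v$. The largest disagreement in the network has the optimal rate $\Omega_W(t)/t$, where $W=\max_vW_v$ is assumed positive.
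\end{remark}

\subsection{Special Cases}

Suppose that there is no measurement noise and all jitters have index $1$. Then $W=1$, and the optimal rate is $t^{-2}$. With uniform measurement noise and no jitter, $W=2$, and the rate is $t^{-3/2}(\log t)^{-1/2}$. If all noises are uniform, then $W=3$. So the $L^q$ rate of Theorem~\ref{th1} cannot be improved under (A1) and (A2) alone.

To see the role of the order of events, take the arcs $1\to2$, $2\to3$ and $3\to2$, so that $\lambda=1$. Let $r_1=r_3=0$ and $r_2=3$, and let there be no jitter. The chain $(1,1,2,3,3)$ has weight $1$, so $W_3=1$, whereas $\widetilde W_3=W_2=3$. Thus node 3 agrees with node 1 at the rate $t^{-2}$, while stamp-only estimators are limited to $t^{-3/2}$. This happens although all information from node 1 passes through node 2, which itself cannot be synchronized faster than $t^{-3/2}$.

The effect can also change the rate of the whole network. On the same graph take $r_1=r_3=d_{12}=0$, $r_2=3/2$ and $d_{23}=d_{32}=1/2$. Then $W_2=W_3=3/2$ and $\widetilde W_3=2$. All nodes reach consensus at the rate $t^{-5/3}$, while stamp-only estimators cannot beat $t^{-3/2}(\log t)^{-1/2}$.

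\subsection{Common Virtual Clock}

\begin{corollary}\label{cor1}
Let (A1) and (A2) hold, and put $f_v^*=\beta_\lambda-\alpha_\lambda\sum_{(j,i)\in\pi_v}\bar\delta^{j,i}$. Then
\[
\hat g_v(t)\,t+\hat f_v(t)-(\alpha_\lambda t+f_v^*)
\]
is $O(t^{-1/2})$ in every $L^q$ and tends to zero w.p.1.
\end{corollary}

\begin{remark}
Corollary~1 of \cite{ssj} states that the differences between corrected clocks are bounded. Here they converge, at a stated rate, to explicit constants. In general these constants cannot be removed, because offsets and constant delays are not separately identifiable \cite{fgk}.
\end{remark}

\section{Conclusion}

For bounded noise of beta type, the optimal rate of drift consensus on a network with a spanning tree is determined by the index \eqref{W}. One algorithm attains this rate without knowing the graph or the laws, and it attains $t^{-3/2}$ for all bounded laws. In general, optimality requires the order of events as well as the time stamps. The results are asymptotic, for a fixed network, and no simulations are reported. We have not determined the dependence of the constants on the network, nor the optimal rate for laws with different exponents at the two ends.

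\appendix

\section{Proof of Lemma~\ref{lm1}}

A time shift by $s$ adds $\alpha_{u_0}s$ to $X$. It changes neither $Y-\theta X$ nor the property of being a realization. By stationarity, the $2K$ blocks therefore have identically distributed collections of residuals $Y-\theta X$.

Since noises and delays are bounded, the broadcasts of a realization lie within $O(\sqrt T)$ of the time $X/\alpha_{u_0}$. The blocks are separated by at least $L\ge T^{3/4}/2$. Hence they depend on disjoint parts of $\Pi$ and are independent. This proves the first assertion.

A time interval of suitable fixed length contains a realization with a fixed positive probability. The time range of a block contains $cL$ disjoint such intervals, so the block is empty with probability at most $e^{-cL}$. There are $O(T^{1/4})$ blocks in all, which gives the second assertion.

When $\vartheta$ increases by $y>0$, every late residual decreases by at least $3Ty$, and every early residual by at most $2Ty$. The statistics obey the same bounds, by monotonicity and translation equivariance. So $D_k$ is continuous and decreases by at least $Ty$. The remaining assertions follow.

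\section{Proof of Lemma~\ref{lm2}}

It suffices to show that, with probability at least $15/16$, the statistic of the residuals $Y-\theta X$ in one block is within $C\Omega(L)$ of a constant.

\emph{Case (i).} Here $X/\alpha_{u_0}$ is the tick time plus a function of the mark. This change of variables preserves the product form of the intensity, so the pairs ($X$, mark) again form a Poisson process with product intensity. Given the values of $X$, the residuals are therefore i.i.d., with the bounded law described by \eqref{resid}. Their number is Poisson with mean $cL$, and Chebyshev's inequality applies.

\emph{Two estimates for the other cases.} Write $w=w(\gamma)$. If $w=0$, all residuals are equal and there is nothing to prove. Otherwise call the difference between a residual and the infimum of its possible values its \emph{excess}. Let $N(x)$ be the number of points of the block with excess at most $x$, and put $\Lambda(x)=EN(x)$.

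Apply the Mecke equation and, for fixed marks, change variables from the $m$ tick times to $(X,\Delta_1,\dots,\Delta_{m-1})$. The resulting intensity is a constant times the product of Lebesgue measure and the noise laws. By \eqref{resid}, the excess is proportional to a sum of nonnegative terms. Each noise of index $a>0$ contributes its distance from one end of its support, which has density of order $y^{a-1}$ near $0$. Each $\Delta_l$ contributes a term with constant density. For large $T$, the restriction involving $\sqrt T$ is automatic when the excess is at most $1$. Convolving these powers gives, for some $x_0\in(0,1]$,
\begin{equation}\label{dens}
cLx^{w-1}\le\Lambda'(x)\le CLx^{w-1},\qquad 0<x\le x_0 .
\end{equation}

Next, for every bounded $\varphi$ vanishing outside $[0,x_0]$,
\begin{equation}\label{var}
\operatorname{var}\sum_{\text{points}}\varphi(\text{excess})\le C\int\varphi^2\,d\Lambda .
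\end{equation}
To see this, expand the second moment over pairs of realizations. By the Mecke equation, the pairs with no common broadcast contribute the square of the mean. For the other pairs use $|\varphi_1\varphi_2|\le(\varphi_1^2+\varphi_2^2)/2$. Given a realization with excess at most $x_0$, all such realizations sharing a broadcast with it lie in a time interval of bounded length. Their expected number is thus bounded, and the Mecke equation gives \eqref{var}.

\emph{Case (ii).} By \eqref{var}, $P\{N(x)=0\}\le C/\Lambda(x)$. By \eqref{dens}, this is at most $1/16$ when $x$ is a large multiple of $L^{-1/w}$.

\emph{Case (iii).} Measure $H_k$ from the infimum of the residuals. Then $V(H_k)=2^k$, where $V(x)=\int_0^xN(y)\,dy$. Define $x_k$ by $EV(x_k)=2^k$, and put $Z_k=(2^k-V(x_k))/\Lambda(x_k)$. By \eqref{dens} and \eqref{var}, uniformly in $1\le k\le J$,
\[
x_k\asymp(2^k/L)^{1/3}=o(1),\qquad \Lambda(x_k)\ge cL^{1/3},\qquad EZ_k^2\le\frac{Cx_k^2}{\Lambda(x_k)}\le\frac CL .
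\]
By Chebyshev's inequality and \eqref{dens}, with probability $1-O(J^3L^{-1/3})$ we have, for all $k$,
\[
|Z_k|\le \frac{x_k}{2J},\qquad N\big((1\pm1/J)x_k\big)=\Lambda(x_k)\big(1+O(1/J)\big).
\]
On this event $V$ has slope $\Lambda(x_k)(1+O(1/J))$ between $(1-1/J)x_k$ and $(1+1/J)x_k$. Hence $H_k=x_k+Z_k+O(|Z_k|/J)$.

Applying \eqref{var} to $\varphi(x)=J^{-1}\sum_k(x_k-x)_+/\Lambda(x_k)$ gives
\[
E\Big(\frac1J\sum_kZ_k\Big)^2\le\frac C{J^2}\sum_{k\le l}\frac{x_kx_l}{\Lambda(x_l)}\le\frac C{J^2L}\sum_{k\le l}2^{(k-l)/3}\le\frac C{JL}.
\]
Also $E\,J^{-2}\sum_k|Z_k|\le C/(J\sqrt L)$. Since $J\asymp\log L$, Markov's inequality completes the proof.

\section{Proof of Theorems~\ref{th1} and \ref{th2}}\label{appC}

Put $\Omega(t)=t^{-1/2}$ for Theorem~\ref{th1}, and $\Omega=\Omega_{W_v}$ for Theorem~\ref{th2}. Call a set of outcomes \emph{negligible} if its probability is $O(t^{-q})$ for every $q$.

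\emph{Step 1: the records arrive.} Outside a negligible set, the following two statements hold. Every node ticks in every subinterval of $[0,2t]$ of length $t^{1/4}$. No arc loses $\lceil\frac14\log^2t\rceil$ consecutive broadcasts sent before $2t$.

Then every node has ticked at least $\sqrt t$ times by time $t/18$, and afterwards it repeats each new record at least $\lceil\frac14\log^2t\rceil$ times. Such a record crosses an arc in time $O(t^{1/4}\log^2t)$. So at any time $s\in[t,2t]$, node $v$ knows $\G_v$ and all records created in $\G_v$ during $[t/18,s-\sqrt t]$.

The largest reading of $u$ known to $v$ is $\alpha_us+O(\sqrt t)$. Hence $T_u$ is one of the boundedly many powers of $2$ in $[\alpha_ut/17,\alpha_ut/3]$, which we call the \emph{relevant scales}. Realizations with $X\in[T,4T)$ involve only events in $[t/18,s/2+O(\sqrt t)]$. Therefore the blocks computed by $v$ coincide with those formed from $\Pi$. By Lemma~\ref{lm1}, we may also assume that none of them is empty.

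\emph{Step 2: a comparison path.} If $\Omega(t)=t^{-1/2}$, call a candidate \emph{regular} when it is covered by Lemma~\ref{lm2}(i). Each arc of $\G_v$ gives regular candidates in both directions, so these connect every node of $\G_v$ to $\lambda$.

Otherwise $W_v\le2$. Call a candidate regular when it has weight at most $W_v$ and is covered by Lemma~\ref{lm2}(ii) or (iii). A chain of minimal weight between two given nodes has distinct senders. Indeed, if $j_l=j_{l'}$ with $l<l'$, the part from $u_{l-1}$ to $u_{l'}$ can be replaced by $(u_{l-1},j_l,u_{l'})$, or deleted when $u_{l-1}=u_{l'}$, and the weight decreases. Moreover, weight at most $2$ forces $m\le3$. So by \eqref{W}, regular candidates connect $v$ to $\lambda$.

In both cases Lemma~\ref{lm2} gives a fixed $b>0$ such that, for all regular candidates, relevant scales and levels,
\begin{equation}\label{acc}
P\{|D_k(\theta)|>CK^b\Omega(t)\}\le1/8 .
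\end{equation}

\emph{Step 3: the error indicators.} Say that a level $K$ \emph{fails} if, at some relevant scale, one of the following occurs:
\begin{itemize}
\item for some candidate, more than $3K/4$ of the $D_k(\theta)$ are positive, or more than $3K/4$ are negative;
\item for some regular candidate, at least $K/4$ of the $|D_k(\theta)|$ exceed the threshold in \eqref{acc}.
\end{itemize}
By Lemma~\ref{lm1} and Hoeffding's inequality, this has probability at most $Ce^{-K/32}$. Let $K^*$ be twice the largest failing level, or $4$ if no level fails. Then $P\{K^*>y\}\le Ce^{-cy}$. In particular $\{K^*>\log^{3/2}t\}$ is negligible, and we exclude it. Then $K^*$ is a level at every relevant scale.

For $K\ge K^*$, Lemma~\ref{lm1} shows that $\theta\in I_K$ for all candidates, and that $|I_K|\le CK^b\Omega(t)/t$ for the regular ones. Projection onto an interval containing $\theta$ does not increase the distance from $\theta$. Hence every candidate satisfies
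\[
|\hat\theta-\theta|\le\min_{K\ge K^*}|I_K|\le e^{\sqrt{K^*}}\hat s .
\]
Taking $K'=\max(K,K^*)$ in \eqref{shat} shows that every regular candidate satisfies $\hat s\le C(K^*)^b\Omega(t)/t$.

\emph{Step 4: conclusion.} The largest $\hat s$ on the selected path does not exceed that on the comparison path. So every estimate on the selected path satisfies
\[
|\hat\theta-\theta|\le CZ\,\Omega(t)/t,\qquad Z=(K^*)^be^{\sqrt{K^*}} .
\]
All moments of $Z$ are bounded uniformly in $t$, and $Z=t^{o(1)}$ outside the excluded set. The path has fewer than $n$ arcs, and the product of the true ratios along it is $\alpha_\lambda/\alpha_v$. Since $\nu\ge\sqrt t$, the final projection is inactive for large $t$. Consequently,
\begin{equation}\label{final}
e_v(t)\le CZ\,\Omega(t)/t\quad\text{outside a negligible set.}
\end{equation}

We always have $e_v(t)\le C\nu(2t)$, and the moments of $\nu(2t)$ grow polynomially. By the Cauchy--Schwarz inequality, the negligible set contributes less than any power of $1/t$. This proves the $L^q$ bounds.

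For the almost sure bounds, take $t=2^k$, apply Markov's inequality with the extra factor $k^{\epsilon/2}$ and $q>2/\epsilon$, and use the Borel--Cantelli lemma. If $W_v=0$, then \eqref{final} and the same lemma give $e_v(2^k)=0$ for all large $k$.

\section{Proof of Theorem~\ref{th3}}

Only the nodes of $\G_v$ influence $\hat a_v$ and $\hat a_\lambda$, so we discard the others. In this proof $W$ stands for $W_v$. We shall change some clocks and move the events so that all readings and all local orders are preserved.

\emph{Step 1: the three networks.} Let $S$ be the set of nodes that can be reached from $\lambda$ by a sequence of chains of weight less than $W$. Then $\lambda\in S$ and $v\notin S$. Every chain between $S$ and its complement has weight at least $W$. Put $\sigma_u=1$ for $u\in S$, and $\sigma_u=0$ otherwise.

For each $j$, choose $u\in\{j\}\cup\mathcal N_j^+$ minimizing $d_{ju}+r_u$, and put $\omega_j=\sigma_u$. For $u,u'\in\{j\}\cup\mathcal N_j^+$ we then have
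\begin{equation}\label{legs}
d_{ju}+r_u+d_{ju'}+r_{u'}\ge W\qquad\text{if }\sigma_u=\sigma_{u'}\ne\omega_j .
\end{equation}
Indeed, replacing $u'$ by the minimizer does not increase the sum, and gives the weight of a chain between $S$ and its complement.

Move the time origin so that the ticks lie in $[-t,0]$ and the outputs are taken at time $0$. After a fixed affine change of units at each node, a reading at time $s$ is $s+\zeta$, where $\zeta$ is the rescaled measurement noise. Put $h=c_1\Omega_W(t)$ and $\rho=h/t$, with $c_1$ to be chosen.

For $|\varrho|\le\rho$ let $\kappa=e^\varrho$. In \emph{network $\varrho$}, node $u$ reads $\kappa^{\sigma_u}s+\zeta$, and the delays from $j$ are $\kappa^{-\omega_j}\delta$. Here $\zeta$ and $\delta$ have their original laws. Network $0$ is the given one, and the networks $\pm\rho$ satisfy (a).

Enumerate the broadcasts of each node in random order. Given their number, the tick times are then independent and uniform on $[-t,0]$. We keep all receptions of these broadcasts, including those after time $0$.

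\emph{Step 2: a labelled graph.} Its vertices are the events and two terminals, $\mathsf 0$ and $\mathsf 1$. It has three kinds of edges:
\begin{itemize}
\item a \emph{reading edge} joins each event at $u$ to the terminal $\sigma_u$, and carries the variable $\zeta$ of that event;
\item a \emph{delay edge} joins each reception to the corresponding tick, and carries its variable $\delta$;
\item a \emph{gap edge} joins any two events at the same node, and carries the difference of their times.
\end{itemize}
Let $x_e$ be the variable carried by $e$. Its \emph{slack} $z_e$ is $|x_e|$ for a gap edge. For a noise variable with support $[x_-,x_+]$ it is $(x_+-x_e)(x_e-x_-)$, which is zero for index $0$. A noise variable of index $a$ satisfies
\begin{equation}\label{tail}
P\{z_e\le y\}\le Cy^a,\qquad y>0 .
\end{equation}
Give $e$ the \emph{label} $\ell_e=z_e\exp(G_e)$, where the $G_e$ are auxiliary independent standard normal variables.

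In a broadcast by $j$, the \emph{leg} of a registering node $u$ consists of its reading edge and, if $u\ne j$, its delay edge. Call an edge $e$ \emph{critical} in either of two cases:
\begin{itemize}
\item[(C1)] it lies on a walk from $\mathsf 1$ to $\mathsf 0$ whose interior vertices are events and whose labels are all at most $\ell_e$;
\item[(C2)] it has the largest label in the union of two legs $u\ne u'$ of one broadcast by $j$, where $\sigma_u=\sigma_{u'}\ne\omega_j$.
\end{itemize}
In network $0$ put $M(y)=E\sum\exp(3|G_e|)$, where the sum is over the critical edges with $\ell_e\le y$. We claim that
\begin{equation}\label{count}
M(y)\le Ct\,y^{\min(W,3)}\quad(0<y\le1),\qquad M(y)\le Cty\quad(y\ge1).
\end{equation}

The second bound holds even for the sum over all edges, by the Mecke equation. For the first, edges of type (C2) contribute at most $Cty^W$, by \eqref{legs} and \eqref{tail}.

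Now let $e$ be of type (C1), with $\ell_e\le y$. Link two broadcasts when some gap edge between them has label at most $y$. Suppose that the cluster containing the broadcast or broadcasts of $e$ has $k$ members. We attach a \emph{witness} to $e$.

If $k\ge4$, the witness is a tree of three such gap edges, on four broadcasts that include those of $e$.

If $k\le3$, the walk in (C1) lies in the cluster and contains a simple path between the terminals. Suppose that this path uses delay edges of $m$ broadcasts, so $m\le k$. All delay edges of a broadcast meet at its tick, so the path uses either one of them or two consecutive ones. Between these pieces it stays at one node. It therefore defines a chain from $S$ to its complement, and the indices of its reading and delay edges sum to at least $W-(m-1)$. The witness consists of these edges and a spanning tree of the cluster, made of $k-1$ gap edges with labels at most $y$.

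There are finitely many shapes of witnesses, and finitely many positions of $e$ among their broadcasts. For each, apply the Mecke equation with the normal variables fixed. Integrating the tick times along the tree gives a factor $Ct$, and a factor $Cy\exp(-G)$ for each tree edge, whatever the marks. By \eqref{tail}, integrating the marks gives a factor $Cy^a\exp(-aG)$ for each noise edge of index $a$ in the witness. The normal variables have all exponential moments. The total power of $y$ is $3$ in the first case, and at least $W$ in the second. This proves \eqref{count}. In particular, w.p.1 no edge of index $0$ is critical.

\emph{Step 3: the sides of the events.} For an event $x$ and $i\in\{0,1\}$, consider the paths from $x$ to the terminal $i$ whose other vertices are events. Let $\mathrm d_i(x)$ be the least possible largest label on such a path, or $\infty$ if there is none. Put $\chi(x)=1$ if $\mathrm d_1(x)\le\mathrm d_0(x)$, and $\chi(x)=0$ otherwise. Put $\chi(\mathsf 1)=1$ and $\chi(\mathsf 0)=0$. An edge is \emph{cut} if $\chi$ differs at its ends.

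Every cut edge $e$ is of type (C1). Indeed, let its ends be events $x,x'$ with $\chi(x)=1$ and $\chi(x')=0$. Then
\[
\mathrm d_1(x)\le\max\{\ell_e,\mathrm d_0(x')\},\qquad \mathrm d_0(x')<\max\{\ell_e,\mathrm d_1(x)\}.
\]
These inequalities force $\mathrm d_1(x)\le\ell_e$ and $\mathrm d_0(x')\le\ell_e$, which gives the required walk. If instead $e$ joins an event $x$ to the terminal $i$, then $\mathrm d_{1-i}(x)\le\mathrm d_i(x)\le\ell_e$, with the same conclusion.

\emph{Step 4: moving the events.} Fix the numbers of broadcasts, the dropouts and all labels. These determine $\chi$ and the critical edges.

Consider a broadcast by $j$. Let its event at $u$ have time $s_u=s_j+\delta_u$ and side $\chi_u$, where $\delta_j=0$. Call a leg \emph{intact} if none of its edges is cut. Let $u^*$ be an intact leg whose largest label is minimal, with ties broken by identifiers. If there is no intact leg, put $u^*=j$. Define the new tick time by
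\[
s_j'=\kappa^{-\chi_j}s_j+(\kappa^{-\chi_j}-\kappa^{-\omega_j})\,\delta_{u^*}.
\]
For $u\ne j$ use one of the two prescriptions
\begin{equation}\label{two}
s_u'=s_j'+\kappa^{-\omega_j}\delta_u\qquad\text{or}\qquad s_u'=\kappa^{-\chi_u}s_u .
\end{equation}
The first is used when the delay edge is uncut, and the reading edge either is cut or has a label at least as large as that of the delay edge. The second is used otherwise. Finally put
\[
\delta_u'=\kappa^{\omega_j}(s_u'-s_j'),\qquad \zeta_u'=\zeta_u+s_u-\kappa^{\sigma_u}s_u' .
\]
With these variables, network $\varrho$ has its events at the times $s_u'$, and \emph{all readings are unchanged}.

We check that noise variables change only on critical edges. The first prescription preserves $\delta_u$. The second preserves $\zeta_u$ when the reading edge is uncut. So in a leg that is not intact, only cut edges change.

In an intact leg we have $\chi_u=\chi_j=\sigma_u$. The two expressions in \eqref{two} then differ by
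\[
(\kappa^{-\chi_j}-\kappa^{-\omega_j})(\delta_{u^*}-\delta_u),
\]
and this is also true for $u=j$. If $\chi_j=\omega_j$ or $u=u^*$, the difference vanishes and nothing in the leg changes. Otherwise only an edge with the largest label in the leg changes. By the choice of $u^*$, this edge is of type (C2) for the legs $u$ and $u^*$.

In particular, variables of index $0$ are unchanged. We have thus defined an affine map $\Phi_\varrho$ of the tick times and the nondegenerate noise variables. It acts on each broadcast separately. Its linear part there belongs to a finite list of matrices that are smooth in $\varrho$ and equal to the identity at $\varrho=0$. So for large $t$ the map is invertible. If $N$ is the number of broadcasts, its Jacobians satisfy
\begin{equation}\label{jac}
\mathcal J_\rho\,\mathcal J_{-\rho}\ge\exp(-C\rho^2N).
\end{equation}

Moreover, $s_u'-\kappa^{-\chi_u}s_u$ is bounded, together with its first two derivatives in $\varrho$. Hence the first two derivatives of the new variable $x_e(\varrho)$ are at most $CB_e$ in absolute value. Here $B_e=t$ for critical edges, $B_e=1+z_e$ for the other gap edges (which are uncut), and $B_e=0$ for the remaining edges.

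\emph{Step 5: the cost of the move.} Put
\[
\mathcal Q=\sum_{e:\,B_e>0}(1+|G_e|)\,\frac{\rho^2B_e^2}{z_e^2}.
\]
We bound $E\min(1,\mathcal Q)$ by truncating each term at $1$. A critical term is then at most $\exp(3|G_e|)\min(1,h^2/\ell_e^2)$. By \eqref{count}, the critical edges contribute at most
\[
\int_h^\infty\frac{2h^2}{y^3}M(y)\,dy\le Cth^2\Big(1+\int_h^1y^{\min(W,3)-3}dy\Big)\le Cc_1^{\min(W,2)}
\]
for large $t$, with $C$ independent of $c_1$. By the Mecke equation, the other gap edges contribute at most
\[
Ct\int_0^{Ct}\min\Big(1,\frac{\rho^2(1+z)^2}{z^2}\Big)dz\le C(h+h^2)=o(1).
\]

Fix a small $\epsilon>0$. Let $\mathcal H$ be the set of outcomes on which $\mathcal Q\le\epsilon$, $\rho^2N\le\epsilon$, and no event lies within $\sqrt h$ of the times $-t$ or $0$. If $c_1$ is small enough and $t$ is large, then $P_0(\mathcal H)\ge3/4$.

On $\mathcal H$ we have $|x_e(\varrho)-x_e|\le C\sqrt\epsilon\,z_e$. So for small $\epsilon$, every slack stays within a factor $2$ of its original value. The noise variables remain in their supports, and the events at each node keep their order. Events move by $O(h)$, so none crosses $-t$ or $0$. By induction along the causal order of the events, any algorithm using the same random numbers sends the same packets and returns the same $\hat a_v,\hat a_\lambda$.

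Let $p_\varrho$ be the joint density, in network $\varrho$, of the tick times, the nondegenerate noise variables and the logarithms of the positive labels. On $\mathcal H$, up to a term independent of $\varrho$,
\[
\log p_\varrho\circ\Phi_\varrho=\sum_{e:\,B_e>0}U_e(x_e(\varrho)),\qquad U_e(x)=\log f_e(x)-\tfrac12\big(\log\ell_e-\log z_e(x)\big)^2 .
\]
Here $f_e$ is the noise density, or $1$ for a gap edge. By (A3), on the range in question,
\[
|U_e'|\le C(1+|G_e|)/z_e,\qquad |U_e''|\le C(1+|G_e|)/z_e^2 .
\]
Since $z_e\le CB_e$, the second derivative of the sum in $\varrho$ is at most $C\mathcal Q/\rho^2$ in absolute value. Together with \eqref{jac}, this gives, for small $\epsilon$,
\begin{equation}\label{prod}
(p_\rho\circ\Phi_\rho)\,\mathcal J_\rho\cdot(p_{-\rho}\circ\Phi_{-\rho})\,\mathcal J_{-\rho}\ge e^{-C\epsilon}p_0^2\ge p_0^2/4\qquad\text{on }\mathcal H .
\end{equation}

\emph{Step 6: conclusion.} Let $\mathcal B$ be any set of outputs. Change variables by $\Phi_{\pm\rho}$, and apply the inequality of arithmetic and geometric means to \eqref{prod}. Then integrate over the labels, the discrete data and the random numbers of the algorithm. This yields
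\begin{equation}\label{three}
P_\rho(\mathcal B)+P_{-\rho}(\mathcal B)\ge P_0(\mathcal B\cap\mathcal H)\ge P_0(\mathcal B)-\tfrac14 .
\end{equation}

Put $R=\hat a_v\alpha_v/(\hat a_\lambda\alpha_\lambda)$, with the original drifts. In network $\varrho$ we have $\hat g_v/\hat g_\lambda=Re^{-\varrho}$. Take $\mathcal B=\{|R-1|<\rho/3\}$. On $\mathcal B$, the error in both networks $\pm\rho$ is at least $\rho/3$. Suppose that in all three networks an error of at least $\rho/3$ had probability less than $1/4$. Then the left side of \eqref{three} would be less than $1/2$ and the right side greater than $1/2$. This contradiction proves (b), with $c=c_1/3$.

For stamp-only estimators the local orders need not be preserved. Define $S$ using $\widetilde W_v$ and chains with $m=1$, and delete all gap edges. Every cluster in Step~2 is then a single broadcast, so \eqref{count} holds with $\widetilde W_v$. The rest of the proof is unchanged.

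\section{Proof of Corollary~\ref{cor1}}

Put $a_u=\alpha_\lambda/\alpha_u$. Appendix~\ref{appC}, with $\Omega(t)=t^{-1/2}$, applies to the path from any node $u$ of $\G_v$. So, outside a negligible set, $|\hat a_u^v-a_u|\le CZt^{-3/2}$ throughout $[t,2t]$. Replacing $\hat a_u^v$ by $a_u$ therefore changes \eqref{offset} by $O(Zt^{-1/2})$.

By case (i) in the proof of Lemma~\ref{lm2},
\[
a_j\bar X_{ji}-a_i\bar Y_{ji}=a_j\beta_j-a_i\beta_i-\alpha_\lambda\bar\delta^{j,i}+\varepsilon_{ji},
\]
where $\varepsilon_{ji}$ is a mean of i.i.d.\ bounded centered variables. Outside a negligible set there are at least $ct$ of them. By Hoeffding's inequality, $\varepsilon_{ji}=O(t^{-1/2})$ in every $L^q$, at each relevant scale.

The constant terms telescope along $\pi_v$ to $f_v^*-a_v\beta_v$. On negligible sets we use $|\hat a_v|,|\hat b_v|\le\nu$, as before. Thus $\sup_{t\le s\le2t}|\hat f_v(s)-f_v^*|=O(t^{-1/2})$ in every $L^q$. Theorem~\ref{th1} and the Borel--Cantelli lemma complete the proof.

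\end{document}
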